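# On the Limits of Kernel Design for Identifying the Non-Causal Inverse of a Gaussian Random Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedforward controller for a non-minimum phase plant can be learned by estimating the plant's non-causal inverse with the kernel-based regularization method. We determine, up to logarithmic factors, how well kernel design can do this for a class of Gaussian random plants with memory $n\to\infty$. The data are $N\gg n\log^4N$ samples from a white-noise experiment with a fixed noise level on the recorded plant input. The model length lies between $\sqrt{nN}\log N$ and $N/\log N$. Take any kernel family with $d\lesssim n/\log N$ hyper-parameters whose ranges and Lipschitz constants are polynomial in $N$. With high probability, however it is tuned, its mean-square tracking error is at least
$$\min\{(n/N)^{2/3},\ n^2/(dN)\}$$
up to a logarithmic factor. The non-causal simulation-induced kernel of Fang and Chen attains this rate up to logarithmic factors, when its nominal model has order up to $d$ and the marginal likelihood is globally maximized. The best rate over all estimators is $n/N$, again up to logarithmic factors, and identifying the plant and then inverting it attains that rate.

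## 1 Introduction

The kernel-based regularization method (KRM) is now a standard tool of system identification [1,2]. It encodes prior knowledge in a kernel with a few hyper-parameters, which are tuned on the data. Much research has therefore gone into the design of kernels, e.g., [3].

Blanken and Oomen [4] applied KRM to inverse model control, where the object to be estimated is the stable, non-causal inverse of a plant. Fang and Chen [5] then introduced the non-causal simulation-induced (NCSI) kernel, built from a nominal model and a multiplicative uncertainty. It outperformed the earlier kernels in their simulations. These works leave open how much kernel design can gain, whether some other design is better still, and whether the inverse should be estimated directly at all.

The available theory does not settle these questions. Analyses of hyper-parameter tuning such as [6,7] keep the finite impulse response (FIR) order fixed. The finite-sample results for non-causal FIR models in [8] are upper bounds for unregularized estimators, and they depend on the distance from the poles to the unit circle. Direct and indirect designs have been compared in other settings [9–12], but we know of no lower bound that covers all kernels.

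This paper treats plants with a long memory $n$, drawn from a Gaussian prior. For random polynomials of degree $n$, the nearest zero is known to lie at distance of order $n^{-2}$ from the unit circle [13,14]. The inverse of such a plant has a much longer memory than the plant itself, and we determine what this costs. Under Assumptions 2.1 and 2.2 below, the contributions are the following:

(i) We prove a lower bound on the tracking error for every kernel family whose metric entropy is at most a small multiple of $n$. It holds for every tuning rule, including one that knows the plant.

(ii) We prove that NCSI kernels tuned by empirical Bayes match this bound up to logarithmic factors, at every number of hyper-parameters that the bound covers.

(iii) We show that the optimal rate over all estimators is $n/N$ up to logarithmic factors. Kernel families with entropy at most $n^{4/3}N^{-1/3}$ cannot improve on $(n/N)^{2/3}$, and this order is exact.

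Section 2 gives the setting. Section 3 states the results on kernel design, and Section 4 compares them with indirect identification. Section 5 concludes. All proofs are in the appendix.

## 2 Background and Problem Statement

### 2.1 Non-Causal System Identification

Let $P(z)=\sum_{k\ge0}p_kz^{-k}$ be the plant.

**Assumption 2.1.** The sequence $p$ is real, zero mean and Gaussian. For a fixed $\kappa\geq1$ and every finitely supported real sequence $x$,
$$\frac1{\kappa n}\sum_{k<n}x_k^2\le\mathbb E\Big(\sum_kx_kp_k\Big)^2\le\frac\kappa n\sum_{k\ge0}e^{-2k/n}x_k^2.\tag{1}$$

Examples are FIR plants with $n$ independent $\mathcal N(0,1/n)$ coefficients, and plants drawn from the diagonal/correlated (DC) kernel $n^{-1}e^{-(t+s)/n}\varrho^{|t-s|}$ of [2] with fixed $|\varrho|<1$. Almost surely $P$ is analytic in $|z|>e^{-1/n}$. No margin between its zeros and the unit circle is assumed.

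The experiment is that of [5, Section 4]. The plant is driven by unit-variance white Gaussian noise $y_0$, and one records
$$u=Py_0,\qquad y=y_0+v.$$
Here $v$ is white Gaussian noise with fixed, known variance $\sigma^2>0$, and $P,y_0,v$ are independent. Thus $y=Gu+v$, where $G=1/P$ is the non-causal inverse. The data are $y(t)$ for $1\le t\le N$ and $u(t)$ for $1-m\le t\le N+m$.

For a two-sided sequence $f$, write $F(z)=\sum_kf(k)z^{-k}$. Let $\|F\|$ be its norm in $L^2(d\omega/2\pi)$ on the unit circle. The mean-square error of the controller $F$ in tracking a unit-variance white reference is
$$\mathcal E(f)=\|1-PF\|^2.$$
This is the mean square of the criterion ERR in [5].

### 2.2 Kernel-Based Regularization Method

The inverse is modelled as an FIR with lags $-m,\dots,m$. Let $Y,Y_0,V$ stack $y,y_0,v$ over $1\le t\le N$, and let $\Psi_{t,k}=u(t-k)$. A kernel is a real positive semidefinite matrix $K$ indexed by the lags. It gives the estimate
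$$\hat g_K=K\Psi^TZ_K^{-1}Y,\qquad Z_K=\Psi K\Psi^T+\sigma^2I.$$
Any regularization parameter is absorbed into $K$. The empirical Bayes (EB) method selects $K$ from a family $\mathcal K$ by minimizing
$$Y^TZ_K^{-1}Y+\log\det Z_K.\tag{2}$$

**Assumption 2.2.** As $n\to\infty$, the integers $N$ and $m$ satisfy $\sqrt{nN}\log N=o(m)$ and $m\log N=o(N)$.

Such an $m$ exists whenever $n\log^4N=o(N)$. Shorter FIR models are included, by padding the kernel with zeros.

**Definition 2.1.** The entropy $\mathcal H(\mathcal K)$ is $1+\log|\mathcal K'|$, where $\mathcal K'\subset\mathcal K$ is a smallest $N^{-5}$-net in the spectral norm.

Suppose that $\mathcal K$ has $d\le n$ hyper-parameters, with ranges and Lipschitz constants bounded by a fixed power of $N$. Then $\mathcal H(\mathcal K)=O(d\log N)$. This covers the kernels compared in [5] when their scale factors are polynomially bounded and their decay rates are at most $1-1/N$.

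A family may depend on $n,N,m,\sigma$ and the law of $P$. It must be fixed before the plant and the data are drawn.

### 2.3 Problem Statement

We ask three questions:

1) What is the smallest tracking error that a kernel family with $d$ hyper-parameters can achieve?
2) Does the NCSI design with EB tuning achieve it?
3) How does it compare with the best error over all estimators?

The answers are expressed through
$$\mathcal R(d)=\min\Big\{\Big(\frac nN\Big)^{2/3},\ \frac{n^2}{dN}\Big\}.$$
From now on Assumptions 2.1 and 2.2 hold, $\varepsilon\in(0,1)$ is fixed, and $n$ is sufficiently large. Positive constants $c,C$ depend only on $\kappa,\sigma,\varepsilon$ unless stated otherwise. Probabilities refer to the plant and the data together.

## 3 Limits of Non-Causal Kernel Design

### 3.1 A Lower Bound for Every Kernel Family

**Theorem 3.1.** There is $c>0$ such that every kernel family with $\mathcal H(\mathcal K)\le cn$ satisfies, with probability at least $1-\varepsilon$,
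$$\inf_{K\in\mathcal K}\mathcal E(\hat g_K)\ge c\,\mathcal R(\mathcal H(\mathcal K)).$$

The infimum is taken after the plant and the data are drawn, so the bound covers every tuning rule. No structure is imposed on the kernels.

The idea of the proof is as follows. For small $a$, the inverse has about $na$ resonances of width $a/n$, scattered over about $n/a$ possible positions. A kernel that leaves a fixed fraction of these $n/a$ directions free has variance of order at least $n/(aN)$. Any other kernel misses the resonances and has error of order at least $a^2$, except with probability $e^{-cna}$. Tuning can exploit that exceptional event only if the entropy is of order at least $na$. Balancing the two errors gives $\mathcal R$.

The first branch of the bound is sharp up to a constant.

**Proposition 3.1.** Let $L=\lceil n^{2/3}N^{1/3}\rceil$ and $K=\operatorname{diag}(1_{|t|\le L})$. Then $\mathcal E(\hat g_K)\le C(n/N)^{2/3}$ with probability at least $1-\varepsilon$.

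### 3.2 Optimality of the NCSI Kernel

The NCSI kernel of [5] is
$$K(t,s)=\sum_{k\in\mathbb Z}b^2(k)\,g_0(t-k)\,g_0(s-k),\qquad |t|,|s|\le m,$$
where $g_0$ is the stable non-causal impulse response of a nominal model $G_0$. Let $\mathcal K_d$ consist of these kernels with
$$b^2(k)=\nu\lambda^{|k|},\qquad G_0(z)=\prod_{j=1}^r\frac{z-\alpha_j}{z-\alpha_j'},$$
subject to the following restrictions:

- $0\le\nu\le N$, $0\le\lambda\le e^{-1/N}$ and $0\le r\le d$;
- $G_0$ has real coefficients, and $|G_0|\le N^2$ on the unit circle;
- $|\log|\alpha_j||$ and $|\log|\alpha_j'||$ lie in $[1/N,1]$.

This family is compact, has at most $2d+2$ real hyper-parameters, and has entropy $O(d\log N)$.

**Theorem 3.2.** Let $1\le d\le n$, and let $\hat K$ be any global minimizer of (2) over $\mathcal K_d$. With probability at least $1-\varepsilon$,
$$\mathcal E(\hat g_{\hat K})\le C\,\mathcal R(d)\log^2N.$$

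Combining the two theorems gives the following comparison.

**Corollary 3.1.** Fix $A\ge1$, and let the constants also depend on $A$. If $1\le d\le cn/\log N$ and $\mathcal H(\mathcal K)\le Ad\log N$, then with probability at least $1-\varepsilon$,
$$\mathcal E(\hat g_{\hat K})\le C\log^3N\ \inf_{K\in\mathcal K}\mathcal E(\hat g_K).$$

The multiplicative form of the NCSI kernel enters through a deterministic lemma. Let $z_1,\dots,z_{r(\delta)}$ be the zeros of $P$ with $|\log|z_j||\le\delta$, counted with multiplicity. Define
$$B_\delta(z)=\prod_{j=1}^{r(\delta)}\frac{z-z_j}{z-e^{-4\delta}z_j},\qquad\Delta_\delta=\frac{B_\delta}P.$$

**Lemma 3.1.** Let $P\not\equiv0$ be analytic in $|z|>e^{-1/n}$, including at infinity, and let $0<\delta\le1/(6n)$. Then:

(a) $\Delta_\delta$ is analytic on $|\log|z||\le\delta$, where $|\Delta_\delta|\le e^{2\delta r(\delta)}/|P|$;

(b) $\|1-P\Delta_\delta\|^2\le e^{4\delta r(\delta)}-1$;

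(c) $\max_{|z|=1}|1/\Delta_\delta|\le\max_{|z|=e^{-3\delta}}|P|$.

**Remark 3.1.** The proof of Theorem 3.2 compares $\hat K$ with a kernel whose nominal poles lie at or near the plant zeros closest to the unit circle. The remaining factor $\Delta_\delta$ has memory of order $n^2/d$ and is left to the uncertainty. EB needs no advance knowledge of these zeros.

## 4 Comparison with Indirect Identification

### 4.1 The Optimal Rate over All Estimators

Let $\ell=\lceil n\log N\rceil$. Estimate the plant by correlation and invert it with regularization:
$$\hat p_k=\frac1N\sum_{t=1}^Ny(t)u(t+k)\quad(0\le k\le\ell),\qquad\hat G_{\rm ind}=\frac{\overline{\hat P}}{|\hat P|^2+\ell/N}\quad(|z|=1).$$

**Theorem 4.1.** (a) With probability at least $1-\varepsilon$, $\mathcal E(\hat g_{\rm ind})\le Cn\log^2N/N$.

(b) Every estimator $\hat g$ with values in $\ell_2(\mathbb Z)$ satisfies $\mathcal E(\hat g)\ge cn/(N\log^2N)$ with probability at least $1-\varepsilon$.

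### 4.2 Observations and Take-home Messages

Put $d_*=n^{4/3}N^{-1/3}$. Up to logarithmic factors, the results are as follows.

| Method | Best tracking error | Case $N=n^2$ |
|---|---|---|
| KRM with $d\le d_*$ hyper-parameters | $(n/N)^{2/3}$ | $n^{-2/3}$ |
| KRM with $d_*\le d\le n$ | $n^2/(dN)$ | $1/d$ |
| Any estimator | $n/N$ | $1/n$ |

For the plants considered here, this has three consequences.

- Below entropy $d_*$, kernel design gains at most a constant factor over a diagonal kernel of the right length. This does not conflict with the gains reported in [5], whose random test plants have no zeros near the unit circle.
- Above $d_*$, raising the order of the NCSI nominal model is a nearly optimal use of further hyper-parameters.
- If $N\ge n^{\alpha}$ for a fixed $\alpha>1$, then KRM needs $n$ hyper-parameters, up to logarithmic factors, to match the indirect estimate.

## 5 Conclusion

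For Gaussian plants satisfying (1), we determined the trade-off between the number of hyper-parameters and the tracking error, up to logarithmic factors. NCSI kernels with EB tuning attain it. A factor $\log^3N$ remains in Corollary 3.1, and we have not addressed the cost of minimizing (2) globally. Assumption 2.1 also excludes some plant priors, such as the tuned/correlated (TC) prior, although Theorem 3.1 does cover TC kernels as estimators.

## Appendix

Each proof discards a bounded number of events of probability at most $\varepsilon+o(1)$. Starting from a fixed fraction of $\varepsilon$ gives the stated probabilities.

### A.1 Preliminaries

Write $X(\omega)=P(e^{i\omega})$, also for complex $\omega$. By (1),
$$\mathbb E|X^{(j)}(\omega)|^2\le Cn^{2j}\qquad(|\Im\omega|\le1/(2n),\ 0\le j\le3).\tag{A.1}$$
We use the following facts about centered Gaussian vectors.

- **(G1)** Closed symmetric convex sets satisfy $\mathbb P(A\cap B)\ge\mathbb P(A)\mathbb P(B)$ [15]. Hence $\mathbb E[\varphi(\Phi)1_A]\le\mathbb E\varphi(\Phi)\,\mathbb P(A)$ for a seminorm $\Phi$ and a nondecreasing $\varphi\ge0$. Also $\mathbb E\Phi^j\le C_j(\mathbb E\Phi^2)^{j/2}$.
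- **(G2)** Translating a centered ball does not increase its probability [16]. Also $\mathbb P(\chi_k^2\le sk)\le(es)^{k/2}$.
- **(G3)** If $\xi$ is standard Gaussian and $A\succeq0$, then $\xi^TA\xi-\operatorname{tr}A\le2\sqrt{x\operatorname{tr}A^2}+2x\|A\|$ with probability at least $1-e^{-x}$. The same bound holds for $\operatorname{tr}A-\xi^TA\xi$ [17]. Indefinite forms are split into positive and negative parts.

**Lemma A.1.** There are $c_0\in(0,1/8]$ and an event $\Omega_0$, determined by $P$ and of probability at least $1-\varepsilon$, with the following property. Write $\mathbb E_0[\cdot]=\mathbb E[1_{\Omega_0}\,\cdot]$. Let $|\Im\omega|\le c_0/n$, $0<a\le1/2$ and $\rho=(|X(\omega)|^2+a^2)^{1/2}$. For a seminorm $\Phi$ of $p$ with $\mathbb E\Phi^2\le C$, and for $0\le j\le6$ and $t>0$,
$$\mathbb E_0[\Phi^j1_{|X(\omega)|\le t}]\le Ct^2,\qquad\mathbb E_0|X(\omega)|^{-1}\le C,\tag{A.2}$$
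$$\mathbb E_0[\Phi^j\rho^{-2}]\le C\log(1/a),\qquad\mathbb E_0[\Phi^j\rho^{-k}]\le Ca^{2-k}\quad(k=4,6).\tag{A.3}$$
Moreover, $\mathbb E_0\,r(\delta)\le Cn^2\delta$ for $\delta\le c_0/(2n)$.

*Proof.* The variables $X(0)$ and $X(\pi)$ are real Gaussian with variance at least $1/\kappa$. By Cauchy's formula and (A.1), $\mathbb E\sup|X'|\le Cn$ on the discs of radius $1/(4n)$ about $0$ and $\pi$. Let $\Omega_0$ be the event that $|X|\ge c_0$ on the squares of half-side $c_0/n$ centered at the points of $\pi\mathbb Z$. For small $c_0$ it has probability at least $1-\varepsilon$.

In these squares the first bound of (A.2) is immediate. Outside them, (1) gives for every real $\phi$
$$\operatorname{Var}\Re(e^{i\phi}X(\omega))\ge\frac cn\sum_{k<n}\cos^2(k\Re\omega-\phi)\ge\frac c2\Big(1-\frac{|\sin n\Re\omega|}{n|\sin\Re\omega|}\Big)\ge c'.$$
So $X(\omega)$ has a bounded planar density, and (G1) gives the first bound. Integrating over $t$ gives the rest of (A.2) and (A.3).

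Finally, by the area formula over one period,
$$r(\delta)\le\liminf_{t\to0}\frac1{\pi t^2}\iint_{|\Im\omega|\le2\delta}|X'|^21_{|X|\le t}.$$
Apply Fatou's lemma and (A.2). ∎

The next lemma is a standard persistence of excitation estimate; compare [18].

**Lemma A.2.** There is an event $\Omega_1\subset\Omega_0$, determined by $(P,y_0)$, with $\mathbb P(\Omega_0\setminus\Omega_1)\to0$, on which the following hold. First, $|P|\le n$ for $|z|\ge e^{-1/(2n)}$, $|P|\ge N^{-3}$ for $|z|=1$, and $\|\Psi\|^2\le N^3$. Second, for all $f\in\mathbb R^{2m+1}$,
$$\tfrac N2\|PF\|^2\le\|\Psi f\|^2\le2N\|PF\|^2,\tag{A.4}$$
$$\tfrac N2\mathcal E(f)-1\le\|Y_0-\Psi f\|^2\le2N\mathcal E(f)+1.\tag{A.5}$$

*Proof.* The sum $\sum_k(1+k/n)e^{k/(2n)}|p_k|$ has mean $O(\sqrt n)$, so it is at most $n$ with probability $1-o(1)$. Then $|P|\le n$ in the stated region, $|X'|\le n^2$, and $\sum_{k>m}|p_k|\le N^{-10}$.

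If $|X|<N^{-3}$ at a real point, then $|X|\le2N^{-3}$ on an interval of length $N^{-3}n^{-2}$. By (A.2) and Markov's inequality, this has probability $O(n^2N^{-3})$ on $\Omega_0$.

Let $w$ be supported in $[-2m,2m]$, and let $I\subset\mathbb Z$ with $|I|\le2N$. Then $\|w*(1_Iy_0)\|^2=\int|W|^2T_I\,d\omega/2\pi$, where
$$T_I(\omega)=\sum_{t,s\in I,\ |t-s|\le4m}y_0(t)y_0(s)\cos((t-s)\omega).$$
This quadratic form has mean $|I|$, squared Frobenius norm $O(Nm)$ and spectral norm $O(m)$. Apply (G3) on a grid of $O(m)$ frequencies, and then Bernstein's inequality for trigonometric polynomials. With probability $1-o(1)$,
$$\sup_\omega\big|T_I-|I|\big|\le C(\sqrt{Nm\log N}+m\log N)=o(N).$$

Use this for $I_1=[1+2m,N-2m]$ and $I_2=[1-2m,N+2m]\setminus I_1$. The sequence $w*(1_{I_1}y_0)$ is supported in $[1,N]$, and $|I_2|=o(N)$. Hence the norm of $w*y_0$ on $[1,N]$ is $(1+o(1))\sqrt N\|w\|$, uniformly in $w$.

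Now take $W=s-P_mF$, where $s\in\{0,1\}$ and $P_m$ is $P$ truncated at lag $m$. By Markov's inequality, the discarded tail changes $\Psi$ by at most $N^{-8}$ in norm, with probability $1-o(1)$. Since $\|f\|\le N^3(s+\|s-PF\|)$, we obtain
$$\|sY_0-\Psi f\|=(1+o(1))\sqrt N\|s-PF\|+O(sN^{-5}).$$
This proves (A.4), (A.5) and the bound on $\Psi$. ∎

We also discard the event $\|Y\|^2>2(1+\sigma^2)N$, whose probability tends to zero. Write $S_K=I-\sigma^2Z_K^{-1}$, so that $\Psi\hat g_K=S_KY$.

If $\|K-K'\|\le N^{-5}$, then $\|Z_K-Z_{K'}\|\le N^{-2}$ on $\Omega_1$. The costs (2) of the two kernels then differ by at most $C/N$, and
$$\|\Psi(\hat g_K-\hat g_{K'})\|\le CN^{-3/2},\qquad|\mathcal E(\hat g_K)^{1/2}-\mathcal E(\hat g_{K'})^{1/2}|\le CN^{-2}.\tag{A.6}$$

### A.2 Proof of Theorem 3.1

**Step 1: bands and cells.** Let $0<\beta\le1/10$, and let $1/a\ge2$ be an integer. Until $\beta$ is fixed in Step 2, constants depend only on $\kappa$. The *bands* are the intervals
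$$[\pi/4+16j/n,\ \pi/4+(16j+\beta)/n],\qquad0\le j<n/16.$$
Divide each band into *cells* of length $h=\beta a/n$, labelled by their centers $x$. There are $M\asymp n/a$ cells.

Define $H:L^2\to\mathbb C^M$ by the Haar coefficients
$$(HF)_x=\frac1{\sqrt{2\pi h}}\Big(\int_x^{x+h/2}-\int_{x-h/2}^x\Big)F(e^{i\omega})\,d\omega.$$
These are inner products with orthonormal functions supported on the cells. On a cell where $X$ does not vanish, integration by parts gives
$$(HG)_x=-\frac1{\sqrt{2\pi h}}\int_{\rm cell}\frac{X'}{X^2}\,(h/2-|\omega-x|)\,d\omega.\tag{A.7}$$

Let $x_1,\dots,x_k$ lie in distinct bands. The Montgomery–Vaughan inequality [19] states that points $\omega_j$ separated by $\Delta$ modulo $2\pi$ satisfy
$$\sum_{t<n}\Big|\sum_jc_je^{it\omega_j}\Big|^2\ge(n-2\pi/\Delta)\sum_j|c_j|^2.$$
Apply it to the points $\pm x_j$ with $\Delta=15/n$. By (1), the real covariance matrix of $(X(x_j))_j$ is at least $cI$. Therefore
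$$(X(x_j))_{j\le k}\text{ has a density on }\mathbb C^k\text{ bounded by }C^k.\tag{A.8}$$

Next let $\xi$ be a real linear functional of $p$. By (1) and duality, $\sum_te^{2t/n}(\mathbb E\xi p_t)^2\le\kappa\,\mathbb E\xi^2/n$. The Sobolev inequality on disjoint intervals of length $1/n$ gives $\sum_j|T(x_j)|^2\le C(n\|T\|^2+\|T'\|^2/n)$. Applying it to $T=\mathbb E\xi X$ and $T=\mathbb E\xi X'/n$ yields
$$\sum_j\big(|\mathbb E\xi X(x_j)|^2+|\mathbb E\xi X'(x_j)/n|^2\big)\le C\,\mathbb E\xi^2.\tag{A.9}$$
In particular, the real covariance matrix of $(X'(x_j)/n)_j$ is at most $CI$.

Call a band *$t$-deep* if $\min|X|<t/2$ on it.

**Lemma A.3.** Let $0<t\le1$. Let $\mathcal B$ be a set of bands, and let $\mathcal S$ be a set of points in distinct bands outside $\mathcal B$. Then
$$\mathbb P\big(\text{all bands of }\mathcal B\text{ are }t\text{-deep},\ |X|\le3t\text{ on }\mathcal S\big)\le(Ct)^{|\mathcal B|}(Ct^2)^{|\mathcal S|}.$$

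*Proof.* On a $t$-deep band $I$, either $|X|\le t$ throughout, or $|X|$ travels between $t/2$ and $t$. In both cases
$$1\le\frac2{t|I|}\int_I(1+|X'|/n)1_{|X|\le t}\,d\omega.$$
Multiply these bounds over $\mathcal B$ and take expectations. For fixed integration points $\omega_j$, the product of the factors $1+|X'(\omega_j)|/n$ is at most $e^\Phi$, where $\Phi=\sum_j|X'(\omega_j)|/n$. Summing over the signs of the real and imaginary parts and using (A.9) gives $\mathbb Ee^\Phi\le C^{|\mathcal B|}$. Now apply (G1) and (A.8). ∎

**Step 2: the inverse has many resonances.** Let $H_aF$ denote $HF$ with the coordinates in the $a$-deep bands set to zero.

**Lemma A.4.** There are constants $\beta,c_1,c_2,C_1,C_2$ with the following property. Let $na\ge C_1$ and $J=\lceil c_1na\rceil$. On an event $\Omega_2$ of probability at least $1-3\varepsilon$, we have $\|H_aG\|\le C_2$, and there are $J$ cells in distinct bands, none of them $a$-deep, with
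$$|X(x)|\le3a,\qquad|(HG)_x|\ge c_2/\sqrt J.$$

*Proof.* Put $\zeta=X(x)$ and $\zeta'=X'(x)/n$. Call the cell *marked* if
$$1\le|\zeta'|\le2,\qquad|\zeta/\zeta'-ia|\le a/4.$$
A marked cell has $|\zeta|\le3a$.

The real covariance matrix of $(\zeta,\zeta')$ lies between $cI$ and $CI$. The upper bound is (A.1). The lower bound follows from (1), because for $|\alpha|^2+|\alpha'|^2=1$, uniformly over the bands,
$$\frac1n\sum_{k<n}\big(\Re[(\alpha-i\alpha'k/n)e^{-ikx}]\big)^2=\frac12\int_0^1|\alpha-i\alpha's|^2ds+O(1/n).$$
So each cell is marked with probability of order $a^2$. The expected number of marked cells is $\mu\asymp na$.

Call a marked cell *good* if $|X''|\le n^2/(10\beta)$ on its band. By (A.1), the supremum of $|X''|$ over a band has mean at most $Cn^2$. By (G1), a cell is marked but not good with probability at most $C\beta a^2$. The number $W$ of good cells therefore satisfies $\mathbb EW\ge(1-C\beta)\mu$.

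On the band of a good cell, Taylor's formula gives $|X(x+s/n)-\zeta-\zeta's|\le|s|/20$. Hence
$$|X(x+s/n)|\ge0.7\,|s+ia|.$$
This band is not $a$-deep, and it contains at most $11/\beta$ marked cells.

On the good cell itself, $X'=n\zeta'(1+e_1)$ and $X=ia\zeta'(1+e_2)$, with $|e_1|\le1/20$ and $|e_2|\le1/3$. Thus $\Re[(1+e_1)(1+e_2)^{-2}]\ge1/4$, and (A.7) gives
$$|(HG)_x|^2\ge ch^3n^2/a^4=c\beta^3/(na).\tag{A.10}$$

To bound $\mathbb EW^2$, split the pairs of cells into three groups.

- Pairs in the same band contribute at most $11\mu/\beta$.
- Consider pairs in different bands whose vectors $(\zeta,\zeta')$ have cross-covariance of norm above $n^{-1/4}$. By (A.9), each cell has such partners in at most $C\sqrt n$ bands. By (A.8), these pairs contribute at most $CM(\sqrt n/a)a^4=o(\mu^2)$.
- For every other pair, the joint density on bounded sets is $1+O(n^{-1/4})$ times the product of the marginal densities. These pairs contribute at most $(1+o(1))\mu^2$.

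It follows that $\mathbb E(W-\mu)^2\le(C\beta+o(1))\mu^2+11\mu/\beta$. Fix $\beta$ small and then $C_1$ large. With probability at least $1-\varepsilon$ we have $W\ge\mu/2$, so at least $\beta\mu/22\ge c_1na$ bands contain a good cell. Together with (A.10), this gives the required $J$ cells.

Outside the $a$-deep bands, $|X|\ge\rho/3$. By (A.7), the Cauchy–Schwarz inequality and (A.3),
$$\mathbb E_0\|H_aG\|^2\le Ch^2\int\mathbb E_0[|X'|^2\rho^{-4}]\,d\omega\le Ch^2n^2a^{-2}\le C.$$
Markov's inequality completes the proof. ∎

**Step 3: a small subspace fits few resonance patterns.** The next lemma uses the standard decoupling of a quadratic form by a random partition.

**Lemma A.5.** Let $0<\gamma\le1$, $\tau=\gamma^2/32$ and $\theta\le\tau^2$. Let $U\subset\mathbb C^M$ be a subspace with $\dim U\le\theta M$, and let $1\le J\le\theta M$. Call a set $\mathcal S$ of $J$ coordinates *supported by $U$* if some $\xi\in U$ has $\|\xi\|\le1$ and $\sum_{j\in\mathcal S}|\xi_j|\ge\gamma\sqrt J$. The number of supported sets is at most
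$$(30M/J)^J(\theta/\tau^2)^{\tau^2J}.$$

*Proof.* Let $\Pi$ be the orthogonal projector onto $U$. For a supported $\mathcal S$, choose $\phi$ with entries in $\{\pm1,\pm i\}$ on $\mathcal S$, and zero elsewhere, such that $\Re\phi^*\xi\ge\gamma\sqrt{J/2}$. Then $\phi^*\Pi\phi\ge16\tau J$.

Suppose first that the diagonal terms of this form sum to at least $8\tau J$. Put $T=\{j:\Pi_{jj}\ge\tau\}$. Then $|T|\le\theta M/\tau$ and $|\mathcal S\cap T|\ge7\tau J$.

Otherwise the off-diagonal terms sum to at least $8\tau J$. Averaging over partitions gives $\mathcal S=\mathcal S_1\sqcup\mathcal S_2$ with $\Re\,\phi_{\mathcal S_2}^*\Pi\phi_{\mathcal S_1}\ge2\tau J$. Put $w=\Pi\phi_{\mathcal S_1}$ and $T=\{j:|w_j|\ge\tau\}$. Since $\|w\|^2\le J$, we have $|T|\le J/\tau^2$. Also $\sum_{\mathcal S_2\cap T}|w_j|\ge\tau J$, so the Cauchy–Schwarz inequality gives $|\mathcal S_2\cap T|\ge\tau^2J$.

In both cases, $k=\lceil\tau^2J\rceil$ elements of $\mathcal S$ lie in a set $T$ of size at most $\theta M/\tau^2$. In the second case we take them from $\mathcal S_2$. Given the other $J-k$ elements, there are at most $5^{J-k}$ choices of $\phi_{\mathcal S_1}$, and hence at most $1+5^{J-k}\le5^J$ choices of $T$. The number of supported sets is therefore at most
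$$5^J\frac{M^{J-k}}{(J-k)!}\frac{(\theta M/\tau^2)^k}{k!}\le(10eM/J)^J(\theta/\tau^2)^k.\qquad∎$$

**Lemma A.6.** There are constants $\eta,\theta,a_0>0$ such that the following holds for $C_1/n\le a\le a_0$. We have $J\le\theta M$, and every deterministic subspace $U\subset\mathbb C^M$ with $\dim U\le\theta M$ satisfies
$$\mathbb P\big(\Omega_2\cap\{\exists F\in L^2:\ \operatorname{dist}(HF,U)\le\eta,\ \|1-PF\|\le\eta a\}\big)\le e^{-2J}.$$

*Proof.* Take $\eta=\min(1,c_2/6)$. For a set $\mathcal B$ of bands, let $U_{\mathcal B}$ be the image of $U$ when the coordinates in $\mathcal B$ are set to zero.

Suppose the event occurs. Let $\mathcal B$ be the set of $a$-deep bands, and let $\mathcal S$ be the set of cells from Lemma A.4. On the other bands, $|F-G|\le(2/a)|1-PF|$. Hence some $\xi\in U_{\mathcal B}$ is within $3\eta$ of $H_aG$. It satisfies $\|\xi\|\le C_2+3$ and $\sum_{\mathcal S}|\xi_x|\ge c_2\sqrt J/2$. Thus $\mathcal S$ is supported by $U_{\mathcal B}$, with $\gamma=\min\{1,c_2/(2C_2+6)\}$.

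Now take a union bound over all such pairs $(\mathcal B,\mathcal S)$. By Lemmas A.3 and A.5, the probability is at most
$$\sum_{\mathcal B}(Ca)^{|\mathcal B|}\Big(\frac{CMa^2}J\Big)^J\Big(\frac\theta{\tau^2}\Big)^{\tau^2J}\le C^J\Big(\frac\theta{\tau^2}\Big)^{\tau^2J}.$$
Here we used $\sum_{\mathcal B}(Ca)^{|\mathcal B|}\le e^{Cna}$ and $Ma^2\le Cna\le C'J$. The constant $C$ does not depend on $\theta$, so we can fix $\theta$ to make the bound at most $e^{-2J}$. Finally $J/M\le Ca^2$, so $J\le\theta M$ for small $a_0$. ∎

**Step 4: every kernel has a large bias or a large variance.** We can write $\hat g_K=K^{1/2}w$, where $w$ minimizes $\|Y-\Psi K^{1/2}w\|^2+\sigma^2\|w\|^2$. Comparison with $w=0$ gives $\|w\|^2\le C_3N$.

Regard $H$ as a matrix acting on FIR coefficients, and put $\lambda_0=\eta^2/(C_3N)$. Call $K$ *thin* if $HKH^*$ has at most $\theta M$ eigenvalues above $\lambda_0$, and *thick* otherwise. This classification is deterministic.

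For a thin kernel, let $U$ be the span of the corresponding eigenvectors. Then $\operatorname{dist}(H\hat g_K,U)^2\le\lambda_0\|w\|^2\le\eta^2$. By Lemma A.6, on $\Omega_2$ we have $\mathcal E(\hat g_K)\ge\eta^2a^2$ except with probability $e^{-2J}$.

For thick kernels, use Lemma A.3 and Markov's inequality to fix a constant $t>0$ such that, with probability at least $1-\varepsilon$, at most a fraction $\theta/2$ of the bands are $t$-deep. This event does not involve $K$. Fix $(P,y_0)$ in this event and in $\Omega_1$.

Inequality (A.4) extends to complex $f$ by separating real and imaginary parts. It gives $\Psi^T\Psi\succeq(Nt^2/8)H_t^*H_t$. If $K$ is thick, eigenvalue interlacing shows that $H_tKH_t^*$ has at least $k=\lceil\theta M/2\rceil$ eigenvalues above $\lambda_0$. Hence $\Psi K\Psi^T$, and therefore $S_K$, has $k$ eigenvalues above a positive constant.

The error $1-P\hat G_K$ equals a fixed function minus $\mathcal LV$, where $\mathcal L$ is linear. By (A.4), $\|\mathcal LV\|^2\ge\|S_KV\|^2/(2N)\ge c\chi_k^2/N$. For small $c'$, (G2) gives
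$$\mathbb P\big(\mathcal E(\hat g_K)\le c'M/N\mid P,y_0\big)\le\mathbb P(\chi_k^2\le e^{-9}k)\le e^{-4k}\le e^{-2J}.$$

**Step 5: conclusion.** Write $\mathcal H=\mathcal H(\mathcal K)$ and $a_*=\max\{(n/N)^{1/3},C_4\mathcal H/n\}$. Choose $a\in[a_*,2a_*]$ with $1/a$ an integer. For large $C_4$, we have $na\ge C_1$ and $e^{\mathcal H-2J}\le\varepsilon$. The hypothesis $\mathcal H\le cn$ ensures $a\le a_0$.

A union bound now shows that every kernel in the net satisfies
$$\mathcal E(\hat g_K)\ge c\min\{a^2,n/(aN)\}=cn/(aN)\ge c'\mathcal R(\mathcal H).$$
Since $\mathcal R(\mathcal H)\ge n/N$, (A.6) extends the bound to all of $\mathcal K$. ∎

### A.3 Proof of Proposition 3.1

Put $b_K=Y_0^TZ_K^{-1}Y_0$. For any factorization $K=AA^T$,
$$b_K=\min_w\{\sigma^{-2}\|Y_0-\Psi Aw\|^2+\|w\|^2\}.\tag{A.11}$$
Since $0\preceq S_K\preceq I$, we also have
$$\|Y_0-\Psi\hat g_K\|^2\le2\sigma^2b_K+2\|S_KV\|^2.\tag{A.12}$$

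Assumption 2.2 gives $L\le m$. Let $a=n/L$, $F_0=\bar X/\rho^2$ and $\|\cdot\|_*^2=\mathbb E_0\|\cdot\|^2$. By (A.3),
$$\|1-XF_0\|_*\le Ca,\qquad\|F_0\|_*^2\le C\log(1/a).$$

For $s\ne0$, consider the seminorm
$$\Phi=\frac{|X'(\omega)|}n+\frac{|X''(\omega)|}{n^2}+\frac{|X(\omega-s)-X(\omega)|}{n|s|}.$$
It has bounded second moment by (A.1). The chain rule gives
$$|X(\omega-s)F_0''(\omega)|\le Cn^2(\rho+n|s|\Phi)(\Phi^2\rho^{-3}+\Phi\rho^{-2}).$$
So (A.3) yields $\|X\,F_0''(\cdot+s)\|_*\le Cn^2a^{-1}(1+L|s|)$.

Let $W(t)$ be the Jackson kernel of unit mass proportional to $(\sin(\lceil L/3\rceil t/2)/\sin(t/2))^6$. It is even and nonnegative, it has degree at most $L$, and $\int W|t|^j\,dt\le CL^{-j}$ for $j\le3$. Put $F=W*F_0$, which is a real FIR with lags in $[-L,L]$. Taylor's formula gives
$$(F-F_0)(\omega)=\frac12\int W(t)\int_{|s|\le|t|}(|t|-|s|)F_0''(\omega+s)\,ds\,dt.$$
By Minkowski's inequality, $\|X(F-F_0)\|_*\le Cn^2/(aL^2)=Ca$.

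Markov's inequality now gives $\mathcal E(f)\le Ca^2$ and $\|f\|^2\le CL$ with the required probability. By (A.5) and (A.11), $b_K\le C(Na^2+L)$. Also $\mathbb E\|S_KV\|^2\le\sigma^2(2L+1)$. Hence (A.12) and (A.5) give $\mathcal E(\hat g_K)\le C(a^2+L/N)\le C(n/N)^{2/3}$. ∎

### A.4 Proof of Lemma 3.1 and Theorem 3.2

*Proof of Lemma 3.1.* For $z=e^{x+i\omega}$ and $z_j=e^{x_j+i\omega_j}$,
$$\Big|\frac{z-z_j}{z-e^{-4\delta}z_j}\Big|^2=e^{4\delta}\,\frac{\cosh(x-x_j)-\cos(\omega-\omega_j)}{\cosh(x-x_j+4\delta)-\cos(\omega-\omega_j)}.$$
This is at most $e^{4\delta}$ when $x\ge-\delta$, and at least $1$ when $x=-3\delta$.

The first bound proves (a), since $B_\delta$ cancels all zeros of $P$ in the annulus. The function $B_\delta$ is causal and stable with $B_\delta(\infty)=1$. So $\|1-B_\delta\|^2=\|B_\delta\|^2-1$, which proves (b). Finally, $P/B_\delta$ is analytic on $|z|\ge e^{-3\delta}$, including at infinity. The second bound and the maximum principle prove (c). ∎

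We next need an oracle inequality for EB. It is a Gaussian version of the resolvability argument for penalized likelihood [20]. Put $\ell_K=\log\det(\sigma^{-2}Z_K)$.

**Lemma A.7.** Fix $(P,y_0)\in\Omega_1$ and a kernel $K_*$ in a compact family $\mathcal K$. Outside an event of conditional probability at most $\varepsilon$, and the event on $\|Y\|$ discarded above, every minimizer $\hat K$ of (2) satisfies
$$\|Y_0-\Psi\hat g_{\hat K}\|^2\le C(b_{K_*}+\ell_{K_*}+\mathcal H(\mathcal K)).$$

*Proof.* Rescale so that $\sigma=1$, and write $S=S_K$. Up to a term independent of $K$, the cost (2) is
$$Q(K)=b_K+2V^T(I-S)Y_0-V^TSV+\ell_K.$$
Moreover $\ell_K=-\log\det(I-S)\ge\operatorname{tr}S+\frac12\operatorname{tr}S^2$.

Let $x=\mathcal H(\mathcal K)+\log(4/\varepsilon)$. By (G3) and the Gaussian tail bound, the following hold with probability at least $1-\varepsilon$ for $K_*$ and for all kernels in the net:
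$$2|V^T(I-S)Y_0|\le\tfrac12b_K+4x,$$
$$V^TSV\le\operatorname{tr}S+\tfrac14\operatorname{tr}S^2+6x,\qquad\|SV\|^2\le2\operatorname{tr}S^2+3x.$$
For these kernels, $Q(K)\ge\frac12b_K+\frac14\operatorname{tr}S^2-10x$. So (A.12) gives $\|Y_0-\Psi\hat g_K\|^2\le16Q(K)+166x$.

Apply this to the net point $K$ nearest to $\hat K$. It satisfies $Q(K)\le Q(K_*)+C/N\le\frac32b_{K_*}+\ell_{K_*}+4x+C/N$. Then use (A.6). ∎

*Proof of Theorem 3.2.* Each kernel in $\mathcal K_d$ has the form $\nu\Gamma\Lambda\Gamma^T$. Here $\Lambda=\operatorname{diag}(\lambda^{|k|})_{k\in\mathbb Z}$, and $\Gamma$ is convolution with $g_0$ followed by restriction to $[-m,m]$. Thus $\|\Gamma\|\le N^2$.

The poles and zeros of $G_0$ are at distance at least $1/(2N)$ from the unit circle. Changing every hyper-parameter by at most $N^{-20}$ therefore changes $G_0$ by $O(N^{-16})$ on the circle, and $K$ by less than $N^{-5}$. This proves $\mathcal H(\mathcal K_d)\le Cd\log N$.

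By Lemma A.1 and Markov's inequality, there is a constant $C_5$ with the following property. For any fixed $\delta\le c_0/(2n)$, on $\Omega_0$ and outside an event of probability $\varepsilon$,
$$r(\delta)\le C_5n^2\delta,\qquad\int|P(e^{\pm\delta+i\omega})|^{-1}d\omega\le C_5.$$
On $\Omega_1$, Lemma 3.1 and Cauchy's formula then give
$$|[\Delta_\delta]_k|\le Ce^{-\delta|k|},\qquad\|1-P\Delta_\delta\|\le Cn\delta,\qquad\max_{|z|=1}|1/\Delta_\delta|\le n,\tag{A.13}$$
where $[\Delta_\delta]_k$ denotes the Laurent coefficients.

Put $c_5=\min(1/C_5,c_0/2)$ and $\delta_*=(n^2N)^{-1/3}$. We use (A.13) at two values $\delta_0\le\delta_1$:

- if $c_5d/n^2\le\delta_*$, take $\delta_0=\delta_1=\delta_*$;
- otherwise take $\delta_0=(nN)^{-1/2}$ and $\delta_1=c_5d/n^2$.

In both cases $\delta_0\ge(nN)^{-1/2}$, and
$$n^2\delta_0^2+\frac1{N\delta_1}+\frac dN\le C\mathcal R(d).\tag{A.14}$$

Define $K_*$ by $\nu=1$, $\lambda=e^{-\delta_1}$ and $G_0=B_{\delta_0}/B_{\delta_1}=\Delta_{\delta_0}/\Delta_{\delta_1}$. In the first case $G_0=1$. In the second case $G_0$ has order at most $r(\delta_1)\le d$. Its zeros are the points $e^{-4\delta_1}z_j$. Its poles are $z_j$ if $|\log|z_j||>\delta_0$, and $e^{-4\delta_0}z_j$ otherwise. These sets are closed under conjugation and satisfy the restrictions on the moduli. By (A.13), $|G_0|\le Cn/\delta_0\le N^2$ on the circle. Hence $K_*\in\mathcal K_d$.

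The vector $f=\Gamma[\Delta_{\delta_1}]$ is the truncation of $[\Delta_{\delta_0}]$ to $[-m,m]$. Since $m\delta_0/\log N\to\infty$,
$$\mathcal E(f)^{1/2}\le Cn\delta_0+Cn\delta_0^{-1/2}e^{-m\delta_0}\le C'n\delta_0.$$
Also $f=\Gamma\Lambda^{1/2}w$, where $\|w\|^2=\sum_ke^{\delta_1|k|}[\Delta_{\delta_1}]_k^2\le C/\delta_1$. So (A.5) and (A.11) give
$$b_{K_*}\le C(Nn^2\delta_0^2+1/\delta_1).$$
By Hadamard's inequality and $\|\Psi\Gamma\|^2\le N^7$,
$$\ell_{K_*}\le\sum_k\log(1+\sigma^{-2}N^7e^{-\delta_1|k|})\le C\log^2N/\delta_1.$$
The kernel $K_*$ does not depend on $V$, so Lemma A.7 applies. Combining it with (A.5) and (A.14) proves the theorem. ∎

### A.5 Proof of Theorem 4.1

**(a)** Let $a^2=\ell/N$. Fix a real $\omega$, and write $\hat X=\hat P(e^{i\omega})$, $e=|\hat X-X|$ and $\hat\rho=(|\hat X|^2+a^2)^{1/2}$. Since $\rho\le\hat\rho(1+e/a)$,
$$|1-X\hat G_{\rm ind}|\le\frac{a+e}{\hat\rho}\le\frac a\rho\Big(1+\frac ea\Big)^2.$$

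We have $\hat X=N^{-1}\sum_ty(t)(w*y_0)(t)$, where $W(z)=P(z)\sum_{k=0}^\ell e^{-ik\omega}z^k$. Given $P$, this is a Gaussian quadratic form with mean $\sum_{k\le\ell}p_ke^{-ik\omega}$ and Frobenius norm at most $C\|w\|/\sqrt N$. Therefore $\mathbb E[e^4\mid P]\le Ca^4\Phi^4$, where
$$\Phi=\frac{\|w\|}{\sqrt\ell}+\frac1a\Big|\sum_{k>\ell}p_ke^{-ik\omega}\Big|.$$
This is a seminorm of $p$, and $\mathbb E\Phi^2\le C$ by (1). Now (A.3) gives $\mathbb E_0\mathcal E(\hat g_{\rm ind})\le Ca^2\log(1/a)$. Apply Markov's inequality.

**(b)** We use Fano's method. First we bound the divergence between the data laws of two plants $P$ and $P'$.

Reveal $y$ on all of $\mathbb Z$; its law does not depend on the plant. The recorded part of $u$ is $A_Py_0$, where $A_P$ is a convolution matrix with $N+2m$ rows. Put $T_P=A_PA_P^T$. Given $y$, the record is Gaussian with mean $A_Py/(1+\sigma^2)$ and covariance $\sigma^2T_P/(1+\sigma^2)$.

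Let $E=A_{P'}-A_P$. The difference of the means contributes $\|T_{P'}^{-1/2}E\|_F^2/(2\sigma^2)$ to the Kullback–Leibler divergence. The contribution of the covariances is at most its symmetrized version,
$$\tfrac12\|T_P^{-1/2}(A_PE^T+EA_{P'}^T)T_{P'}^{-1/2}\|_F^2\le\|T_P^{-1/2}E\|_F^2+\|T_{P'}^{-1/2}E\|_F^2.$$
Every coefficient of a trigonometric polynomial $F$ is bounded by $\|PF\|\,\|1/P\|$. Hence each diagonal entry of $T_P^{-1}$ is at most $\|1/P\|^2$, and
$$\mathrm{KL}(P,P')\le CN\|P-P'\|_\infty^2\,(\|1/P\|^2+\|1/P'\|^2).\tag{A.15}$$

Let $\tau^2=c_6n/(N\log^2N)$, with $c_6\le1$ chosen below. By (1), we can write $P=P_0+D$ with independent Gaussian terms, where $D$ has $n$ independent $\mathcal N(0,\tau^2/n)$ coefficients. Let $\Omega_3$ be the event
$$\|P\|\le C_6,\qquad\|1/P\|^2\le C_6\log N,\qquad\|D\|_\infty^2\le C_6\tau^2\log N.$$
For large $C_6$, it has probability at least $1-3\varepsilon$, which we may assume is at least $1/2$. The first bound follows from Markov's inequality. The second follows from Lemma A.2 and (A.3) with $a=N^{-3}$. The third follows from Gaussian tails on a frequency grid.

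Fix $P_0$, $F\in L^2$ and $0<s\le1$. Suppose that some plant in $\Omega_3$ satisfies $\|1-PF\|\le s\tau$. By Chebyshev's inequality, $|F|\ge1/(4C_6)$ on a set $\mathcal A$ of normalized measure at least $1/2$.

The quadratic form $\int_{\mathcal A}|D|^2d\omega/2\pi$ in the coefficients of $D$ has eigenvalues in $[0,1]$ and trace at least $n/2$. So at least $n/4$ of its eigenvalues are at least $1/4$. By (G2), for a small constant $s$ independent of $c_6$,
$$\mathbb P(\Omega_3,\ \|1-PF\|\le s\tau\mid P_0)\le\mathbb P(\|DF\|\le s\tau)\le e^{-n}.\tag{A.16}$$
If no such plant exists, the left side is zero.

Now condition on $\Omega_3$. By (A.15), the mutual information between $P$ and the data, given $P_0$, is at most $CN\tau^2\log^2N=Cc_6n$. Consider the law under which $P$ and the data are independent given $P_0$, with the same conditional marginals. By (A.16), it gives the event $\{\mathcal E(\hat g)\le s^2\tau^2\}$ probability at most $e^{-n}/\mathbb P(\Omega_3)\le2e^{-n}$. Data processing for the indicator of this event yields
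$$\mathbb P(\mathcal E(\hat g)\le s^2\tau^2\mid\Omega_3)\le\frac{Cc_6n+\log2}{n-\log2}\le\varepsilon$$
for small $c_6$ and large $n$. ∎
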